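# MULTIPLE OPTIMA IN THE ALIGNMENT OF CURVES BY DYNAMIC TIME WARPING

Claude

*Autonomous unpublished manuscript*

Wang and Gasser align two curves by minimizing jointly over a shift function and a scalar weight that balances values against derivatives. We study the worst case of the search for this weight. On a lattice, for sequences of length at most $n$, the maximal number of strict local minima is $n^{(1/2+o(1))\log_2 n}$. The lower bound also holds for the original variational problem, with splines having at most $n$ knots, if the slope penalty vanishes on $[1/3,2]$. When a vertical offset is fitted under the classical quadratic cost, the same expression gives the maximal number of *global* minima. Finally, learning the weight of the lattice method from $m$ annotated pairs has minimax excess risk of order $\min(1,\log n/\sqrt m)$ under zero–one landmark loss.

*Key words and phrases.* Curves, shift functions, dynamic time warping, nonuniqueness, parametric shortest paths, minimax risk.

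**1. Introduction.** Two recordings of one process, such as two growth curves or two utterances of a word, tend to differ in level as well as in timing. Dynamic time warping removes differences in timing by solving a shortest path problem [Sakoe and Chiba (1978)]. To allow for differences in level, a scalar can be fitted along with the path. One possibility is a vertical offset. Wang and Gasser (1997) proposed another: compare normalized values with weight $\alpha^2$ and normalized derivatives with weight $(1-\alpha)^2$, and let the data choose $\alpha$.

They suggested dynamic programming for fixed $\alpha$, followed by a grid search, and conjectured that the resulting alignment is essentially unique. One might hope to replace the grid by a descent method, or by a short list of all alignments that are optimal for some $\alpha$. We show that both hopes fail in the worst case, and we determine by how much. The number of local minima in $\alpha$ can exceed every power of $n$. Fitting an offset by least squares is no remedy, since the number of exact solutions can then be equally large.

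The closest earlier work concerns shortest paths with edge weights that depend linearly on a parameter. In an acyclic graph with $n$ vertices, the optimal path changes at most $n^{O(\log n)}$ times [Gusfield (1980)]. Examples with $n^{\Omega(\log n)}$ changes are due to Carstensen (1983) and Mulmuley and Shah (2001), and for planar graphs to Gajjar and Radhakrishnan (2019). These results do not settle our questions, for two reasons. They choose edge weights freely, whereas here all $n^2$ local costs come from two real sequences. Moreover, a change of path need not produce a local minimum, much less a global one.

Results specific to alignment have pointed toward milder behavior. Global alignment of strings with mismatch and space penalties has only $O(n^{2/3})$ parameter regions [Gusfield, Balasubramanian and Naor (1994)]. With absolute differences as local costs, time warping under translation is solvable in polynomial time in fixed dimension [Bringmann, Kisfaludi-Bak, Künnemann, Marx and Nusser (2022)]. That paper also gives planar curves with $\Omega(n)$ locally optimal translations for the Euclidean cost. Without a fitted parameter, the optimal path for quadratic cost is unique for almost all data [Jain and Schultz (2017)]. We know of no earlier superpolynomial lower bound for the criteria studied here.

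Section 2 defines the criteria and Section 3 presents the two ingredients of our examples. The bounds on the number of optima are stated in Section 4. Section 5 treats the choice of $\alpha$ from training data. Proofs are collected in the Appendix. Throughout, $\log$ has base 2.

**2. Dynamic time warping with a fitted parameter.**

2.1. *Fitting the weight.* For smooth nonconstant $f$ and $g$, the Wang–Gasser problem is to minimize over $\alpha\in[0,1]$ the profile

$$
\Phi^{\rm c}(\alpha)=\inf_{u\in C^1}\int_0^1\Big[\alpha^2\Big(\frac{f}{\|f\|}-\frac{g(u)}{\|g\|}\Big)^2+(1-\alpha)^2\Big(\frac{f'}{\|f'\|}-\frac{g'(u)}{\|g'\|}\Big)^2+\phi(u')\Big]dt. \tag{1}
$$

Here $\|\cdot\|$ is the supremum norm on $[0,1]$. The convex penalty $\phi\ge0$ is infinite outside an interval $(\delta,M)$ with $0<\delta<M<\infty$. We assume that it vanishes on $[1/3,2]$.

The uniqueness conjecture asserts that $\|g(u)-g(v)\|_2\,\|g'(u)-g'(v)\|_2=0$ for any two optimal shift functions $u,v$. It fails already for $f(t)=1+e^t$ and $g(t)=e^t$. Zero cost is attained by $v(t)=t$ at $\alpha=0$, and by $u(t)=1+\ln\{f(t)/f(1)\}$ at $\alpha=1$. The interesting question is therefore how many competing optima there can be.

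Dynamic programming works on a lattice. Let $f$ and $g$ now be nonconstant real sequences of lengths $n_1,n_2\le n$. Put $f'(1)=0$ and $f'(i)=f(i)-f(i-1)$, and likewise for $g$. A *path* $w$ leads from $(1,1)$ to $(n_1,n_2)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. Its elements are called *cells*. Define

$$
A(w)=\sum_{(i,j)\in w}\Big(\frac{f(i)}{\|f\|}-\frac{g(j)}{\|g\|}\Big)^2,\qquad
B(w)=\sum_{(i,j)\in w}\Big(\frac{f'(i)}{\|f'\|}-\frac{g'(j)}{\|g'\|}\Big)^2,
$$

$$
\Phi(\alpha)=\min_w\{\alpha^2A(w)+(1-\alpha)^2B(w)\}. \tag{2}
$$

A *cover* is a set of paths that contains an optimal path for each value of the parameter. Let $K(f,g)$ be the smallest size of a cover for (2). Let $\Lambda(f,g)$ be the number of strict local minima of $\Phi$ in $(0,1)$.

2.2. *Fitting an offset.* In the shape-invariant model, curves may differ by an additive constant. The derivative term in (1) removes this constant. The direct alternative is to estimate it by least squares, that is, to minimize over $\theta\in\mathbf R$

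$$
\Psi(\theta)=\min_w\sum_{(i,j)\in w}\big(f(i)-g(j)-\theta\big)^2. \tag{3}
$$

**3. Alignment of curves with many peaks.** Fix an integer $d\ge1$ and put

$$
N=d2^d,\qquad T=4N,\qquad \mathcal K=\prod_{l=1}^d\{0,\dots,2^l\}.
$$

Thus $|\mathcal K|\ge2^{d(d+1)/2}$. In all our examples $f$ has $T$ nearly identical peaks and $g$ has $3N$. A good alignment skips $N$ peaks of $f$ and matches the others in order.

Record the skipped peaks as the ones of a vector $z\in\{0,1\}^T$, and let $j_c$ be the number of zeros among $z_1,\dots,z_c$. If peak $c$ is not skipped, it is matched to peak $j_c$ of $g$. Small perturbations of the peaks will produce costs of the form

$$
X(z)=\sum_c p_cz_c,\qquad Y(z)=a_0+\sum_c a_cz_c+\sum_c q_c(1-z_c)j_c. \tag{4}
$$

Although (4) has only $O(N)$ coefficients, it can place $|\mathcal K|$ points $(X,Y)$ exactly on a parabola, with no point below it.

LEMMA 3.1. *There are integer coefficients in* (4), *of absolute value $2^{O(d^2)}$, and distinct integers $\xi_k$, $k\in\mathcal K$, with the following properties.*

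(i) *$Y\ge X^2$ on $\{0,1\}^T$, and equality implies $X=\xi_k$ for some $k$.*

(ii) *For each $k$ there is a vector $z^k$ with $(X,Y)=(\xi_k,\xi_k^2)$ which has exactly $N$ ones, all at even positions.*

(iii) *There are positions $c_1,\dots,c_d$ such that $(X,Y)=(\xi_k,\xi_k^2)$ implies $z_{c_l}=0$ and $j_{c_l}=b_l-k_l$, where $b_l$ depends only on $k_1,\dots,k_{l-1}$.*

We shall use the function

$$
\Pi(\tau,z)=\tau^2-2\tau X(z)+Y(z)=(\tau-X(z))^2+Y(z)-X(z)^2.
$$

It is nonnegative and, because $X$ is integer valued,

$$
\Pi(\xi_k,z^k)=0,\qquad \Pi(\xi_k\pm\tfrac12,z)\ge\tfrac14\quad\text{for all }z. \tag{5}
$$

The second ingredient forces a lattice path to treat each peak as a unit. Separating gadgets by guard values is familiar from hardness proofs for time warping [Bringmann and Künnemann (2015)].

Let $P$ be a word of distinct nonzero letters from $\mathbf Z$ or $\mathbf Z^2$, whose squared norms sum to $s\le44$. Let $P^*$ be either $P$ itself or $P$ with its first letter doubled. Form $F$ from $T$ copies of $P$, and $G$ from $3N$ copies of $P^*$. Each copy is followed by 100 zeros, and both sequences begin with the same number $Z_0\ge100$ of zeros.

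Call a path *standard* if it has the following form. It skips $N$ words of $F$, which means that each of their letters occurs in exactly one cell and is paired with a zero. It matches the other words in order to those of $G$, pairing equal letters only. All its remaining cells pair zero with zero.

Every $z$ with $N$ ones is the skip vector of a standard path. The path can be chosen *short*, meaning that each index of $F$ outside the matched words occurs once. Indeed, each portion of $F$ outside these words is at least as long as the corresponding run of zeros in $G$.

LEMMA 3.2. *For every path, $E=\sum_w|F(i)-G(j)|^2-Ns$ is a nonnegative integer, which vanishes exactly for standard paths. If the letters of $P$ are scalars with sum zero, then $|\sum_w(F(i)-G(j))|\le45E$.*

**4. The number of optima.** For a sufficiently large absolute constant $C$, define $K^-(n)$ and $K^+(n)$ by

$$
\log K^-(n)=\tfrac12\log^2n-\log n\log\log n-C\log n,\qquad
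\log K^+(n)=\tfrac12\log^2n+C\log n.
$$

Both are of the form $n^{(1/2+o(1))\log n}$. In all theorems, $n$ exceeds an absolute constant.

THEOREM 4.1. *All nonconstant real sequences of length at most $n$ satisfy*

$$\Lambda(f,g)\le K(f,g)\le K^+(n).$$

*Some such sequences, with integer entries of $O(\log^2n)$ bits, satisfy $\Lambda(f,g)\ge K^-(n)$.*

The local minima are not an artifact of the lattice.

THEOREM 4.2. *For each penalty $\phi$ as in Section* 2.1, *there are $C^4$ splines $f,g$ of degree at most* 20, *each with at most $n$ knots, for which $\Phi^{\rm c}$ has at least $K^-(n)$ local minima in $(0,1)$. Between any two of these there is a point where $\Phi^{\rm c}$ is larger than at both.*

For the offset, the optima can be tied exactly.

THEOREM 4.3. *For real sequences of length at most $n$, the function $\Psi$ has at most $K^+(n)$ global minimizers. For some such sequences it has at least $K^-(n)$. No path is optimal at two different global minimizers.*

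REMARKS. (a) By Theorem 4.1, any method that lists an optimal path for every $\alpha$ needs superpolynomial time in the worst case. Each strict local minimum, together with an optimal path, is also a fixed point of the algorithm that alternates dynamic programming with the update $\alpha=B/(A+B)$. We do not claim a lower bound for arbitrary algorithms that find one global minimum.

(b) The local minima in our examples lie close together and have nearly equal costs, but they match different peaks. The difficulty thus concerns the alignment. It does not prevent a grid search from approximating the minimal cost.

(c) The number of bits in Theorem 4.1 has the smallest possible order. For integer sequences bounded by $H$, the quantity $A(w)$ is a multiple of $(\|f\|\|g\|)^{-2}$ in $[0,8n]$. The paths of a smallest cover have distinct values of $A$. Hence $K(f,g)\le8nH^4+1$.

(d) No two ones of $z^k$ are adjacent, so $z^k$ has a short path with at most two consecutive nondiagonal steps. The lower bounds in Theorems 4.1 and 4.3 therefore persist under any slope constraint or nonnegative penalty that admits such paths free of charge.

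(e) Theorem 4.2 is a lower bound only. We do not know the maximal number of local minima of (1) for splines.

**5. Learning the weight from annotated curves.** One may instead choose $\alpha$ from pairs whose correct alignment is partly known. An *example* is a tuple $(f,g,i,S)$. It consists of two sequences as in (2), a landmark $i$ of $f$, and an arbitrary set $S$ of acceptable indices of $g$. In speech analysis, $S$ could be the set of frames that carry the same phoneme as frame $i$.

Break ties in (2) by a fixed ordering of the paths, and let $u_\alpha(i)$ be the first index paired with $i$. The loss is $1\{u_\alpha(i)\notin S\}$. Its expectation under a distribution $\mathsf P$ of examples is denoted by $R_{\mathsf P}(\alpha)$.

THEOREM 5.1. *These loss functions, indexed by $\alpha\in[0,1]$, have VC dimension $(1/2+o(1))\log^2n$. For estimators $\hat\alpha$ based on $m\ge1$ independent examples,*

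$$
\inf_{\hat\alpha}\sup_{\mathsf P}\Big\{\mathsf E R_{\mathsf P}(\hat\alpha)-\inf_\alpha R_{\mathsf P}(\alpha)\Big\}\asymp\min\Big(1,\frac{\log n}{\sqrt m}\Big),
$$

*with absolute constants. The supremum is over all distributions of examples.*

In the worst case, the single weight is thus as hard to learn as a linear classifier with about $\frac12\log^2n$ coefficients.

## APPENDIX

**Proofs.** The examples below have length, or number of knots, at most $10^6N$. Given $n$, take the largest $d$ with $10^6d2^d\le n$. Then $d\ge\log n-\log\log n-O(1)$, and so $|\mathcal K|\ge K^-(n)$. In expansions in $\varepsilon$, the integer $d$ is fixed and $|\tau|\le1+\max_k|\xi_k|$.

A.1. *Proof of Lemma* 3.1. We encode the digits of $k$ at widely separated scales, as in the recursive examples of Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019). The recursion here is arranged to preserve the exact identity $Y=X^2$.

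We first use integer variables $r_1,r_2,\dots$, with partial sums $\sigma_i$. Start with one variable of level $d$. For $l=d-1,\dots,1$, insert a variable of level $l$ into every gap and at both ends. A variable of level $l$ ranges over $\{0,\dots,2^l\}$. There are $2^{d-l}$ of them, so all partial sums are at most $N$.

At each stage we construct

$$
X=\sum_i\lambda_i\sigma_i,\qquad Y=\sum_i(\mu_ir_i^2+\rho_i\sigma_i^2), \tag{6}
$$

with integer coefficients satisfying $|\lambda_i|\le H$, $0\le\mu_i\le H^2$ and $|\rho_i|\le H^2$. We require that $Y\ge X^2$, with equality exactly when the variables are constant on each level, and that $X$ be injective on the equality set. Initially $X=r_1$, $Y=r_1^2$ and $H=1$.

Suppose that (6) is given for $r_1,\dots,r_{m-1}$, and write the enlarged list as

$$t_0,\ r_1,\ t_1,\ \dots,\ r_{m-1},\ t_{m-1}.$$

Let $U_i$ be the sum of all entries before $t_i$, and put $\tilde\sigma_i=U_i-it_i$. Then $|\tilde\sigma_i|\le N$. With $R=5HN^3$, define

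$$
X^*=X+R\sum_{i\ge0}t_i,\qquad
Y^*=\sum_{i\ge1}\big(\mu_ir_i^2+\rho_i\tilde\sigma_i^2+2Rm\lambda_it_i\tilde\sigma_i\big)+R^2m\sum_{i\ge0}t_i^2.
$$

If all $t_i$ equal $t$, then $\tilde\sigma_i=\sigma_i$. Hence $X^*=X+Rmt$ and $Y^*-X^{*2}=Y-X^2$. Since $|X|\le HN^2<R/2$, injectivity is preserved.

If the $t_i$ are not all equal, then $m\sum t_i^2-(\sum t_i)^2\ge1$. Using $m\le N$ and $\sum t_i\le N$ in the other terms, we get

$$
Y^*-X^{*2}\ge R^2-4RHN^3-2H^2N^4>0.
$$

It remains to check the form (6). Both $U_i$ and $V_i=U_i+t_i$ are partial sums of the enlarged list, and

$$
\tilde\sigma_i^2=(1+i)U_i^2-iV_i^2+i(i+1)t_i^2,\qquad
2t_i\tilde\sigma_i=V_i^2-U_i^2-(1+2i)t_i^2.
$$

With $\lambda_0=\rho_0=0$, the coefficient of $t_i^2$ is

$$R^2m+i(i+1)\rho_i-Rm(1+2i)\lambda_i\in[0,2R^2m].$$

The function $X^*$ is linear in the entries, hence in their partial sums. All coefficient bounds hold with $H^*=2RN=10HN^4$. At the last stage, therefore, $H\le(10N^4)^d=2^{O(d^2)}$.

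We now pass to $z\in\{0,1\}^T$. Divide the first $N$ even positions into consecutive blocks, one for each variable, with $2^l$ positions for a variable of level $l$. Let $r_i$ count the ones in block $i$. This defines $X(z)$. To define $Y(z)$, make three changes in (6).

1. Replace $r_i^2$ by $\sum_h(2h-1)z_{i,h}$, where $z_{i,h}$ is entry $h$ of block $i$. This sum is at least $r_i^2$, with equality when the ones come first.
2. Replace $\sigma_i^2$ by $(c-j_c)^2$, where $c$ is the last position of block $i$. The two agree if all odd entries vanish.
3. Add $20H^2N^4$ times the sum of the odd entries.

Since $j_c^2=\sum_{h\le c}(1-z_h)(2j_h-1)$, the result has the form (4). If some odd entry is 1, then

$$Y-X^2\ge20H^2N^4-16H^2N^3-H^2N^4>0.$$

Otherwise the integer construction applies. This proves (i), with $\xi_k$ the value of $X$ when all variables of level $l$ equal $k_l$.

For (ii), put $k_l$ ones at the start of each block of level $l$. Use the last $N$ even positions to bring the total to $N$. For (iii), let $c_l$ be the odd position just after the first block of level $l$. Only blocks of smaller level precede that block. □

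A.2. *Proof of Lemma* 3.2. Label each cell that pairs two zeros by the numbers of words of $F$ and of $G$ preceding it. Consider the stretch of the path strictly between two successive cells of this kind. Let $(\gamma,\eta)$ be the increase in the label and $\chi$ the cost of the stretch. The differences $\gamma-\eta$ add up to $N$, so $E$ is the sum of the excesses $\chi-s(\gamma-\eta)$.

If $\gamma=\eta=0$, the stretch is empty. There are four other cases.

1. If $\gamma\ge2$, then $\gamma-1$ complete runs of zeros in $F$ are paired with nonzero letters. Hence $\chi\ge100(\gamma-1)\ge50\gamma$, and the excess is at least $6\chi/50$.
2. If $\gamma\le1$ and $\eta>\gamma$, the excess is at least $\chi+s$.
3. If $(\gamma,\eta)=(1,1)$, the excess is $\chi$. It vanishes exactly when the two words are matched.
4. If $(\gamma,\eta)=(1,0)$, a word is paired with zeros. Then $\chi\ge s$, with equality exactly for a skip. Otherwise $\chi\ge s+1$, and the excess is at least $\chi/45$.

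Thus every nonempty stretch other than a match or a skip has excess at least $\max(1,\chi/45)$. This gives the first assertion. If the letters sum to zero, matches and skips contribute nothing to $\sum_w(F-G)$. Any other stretch contributes at most $\chi$ in absolute value, because the entries are integers. □

A.3. *Proof of Theorem* 4.1. For the upper bound we adapt Gusfield's halving argument, in the version for polynomial weights of Gajjar and Radhakrishnan (2019). It applies whenever the cell costs are polynomials of degree at most 2 in the parameter.

Insert a midpoint into every diagonal step, and charge the cost of each cell to the edges entering it. The lattice becomes a layered graph, with layers given by the sum of the coordinates. Each edge changes the difference of the coordinates by $0$ or $\pm1$. Hence at most $2h+1$ vertices can be reached from a given one in exactly $h$ steps.

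Let $t(h)$ be the largest size of a smallest cover for the paths between two vertices at most $h$ layers apart. Then $t(1)=1$. The minimum of $t$ quadratics consists of at most $2t-1$ pieces [Sharir and Agarwal (1995)]. For endpoints more than $h$ and at most $2h$ layers apart, fix the vertex reached after $h$ steps. Superimposing the pieces for the two parts shows that $4t(h)$ paths cover the paths through this vertex. Thus $t(2h)\le4(2h+1)t(h)\le12h\,t(h)$, and

$$t(2^b)\le12^b\,2^{b(b-1)/2}.$$

Taking $b=\lceil\log n\rceil+1$ gives $K(f,g)\le K^+(n)$. If a path is optimal at a strict local minimum of $\Phi$, its own convex cost has a strict minimum there. This can happen at only one point, so $\Lambda\le K$.

The lower bound rests on an expansion that will also serve in continuous time. We use the same letter for a quadratic form and its symmetric bilinear form.

LEMMA A.1. *Let $A_*,B_*,Q$ be quadratic forms on a real vector space, and let $A_*(v),B_*(v)>0$. Let $\mathcal V$ be a subspace and $e\in\mathcal V$. Suppose that $A_*(v,\cdot)$, $B_*(v,\cdot)$ and $Q(e,\cdot)$ are linearly independent on $\mathcal V$. Put*

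$$\alpha_0=\frac{B_*(v)}{A_*(v)+B_*(v)},\qquad\kappa=N\{A_*(v)+B_*(v)\}.$$

*There are $y_c,h_c\in\mathcal V$ such that, for $v_c=v+\varepsilon y_c+\varepsilon^2h_c$, for $\alpha=\alpha_0+\varepsilon\tau$ and for every $z$ with $N$ ones,*

$$
\begin{aligned}
&\sum_cz_c\{\alpha^2A_*(v_c)+(1-\alpha)^2B_*(v_c)\}+\varepsilon^2\sum_c(1-z_c)Q(y_c-j_ce)\\
&\qquad=C_\varepsilon+\kappa\varepsilon^2\Pi(\tau,z)+O(\varepsilon^3),
\end{aligned}\tag{7}
$$

*where $C_\varepsilon$ depends on neither $\tau$ nor $z$.*

PROOF. Put $S_0=\alpha_0^2A_*+(1-\alpha_0)^2B_*$ and $S_1=\alpha_0A_*-(1-\alpha_0)B_*$. Then $S_1(v)=0$ and

$$\alpha^2A_*+(1-\alpha)^2B_*=S_0+2\varepsilon\tau S_1+\varepsilon^2\tau^2(A_*+B_*).$$

The functionals $S_0(v,\cdot)$, $S_1(v,\cdot)$ and $Q(e,\cdot)$ are again independent on $\mathcal V$. Choose $y_c$, and then $h_c$, so that

$$
S_0(v,y_c)=0,\qquad S_1(v,y_c)=-\kappa p_c/2,\qquad Q(e,y_c)=-\kappa q_c/2,
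$$

$$
2S_0(v,h_c)=\kappa a_c+Q(y_c)-S_0(y_c).
$$

A position with $z_c=1$ then contributes

$$S_0(v)+\varepsilon^2\{Q(y_c)+\kappa a_c-2\kappa\tau p_c+\kappa\tau^2/N\}+O(\varepsilon^3).$$

A position with $z_c=0$ contributes $\varepsilon^2\{Q(y_c)+\kappa q_cj_c+j_c^2Q(e)\}$. Over the latter positions $j_c$ runs through $1,\dots,3N$, whatever $z$ is. Summation gives (7), with $C_\varepsilon=NS_0(v)+O(\varepsilon^2)$. □

For $y\in\mathbf R^4$ let $\Delta y=(y_1,\,y_2-y_1,\,y_3-y_2,\,y_4-y_3,\,-y_4)$. Apply the lemma with

$$
A_*(y)=|y|^2/16,\qquad B_*(y)=|\Delta y|^2/16,\qquad Q=(A_*+B_*)/4,
$$

$$
v=(1,1,2,4),\qquad e=(0,0,1,0),\qquad \mathcal V=\{y:y_4=0\}.
$$

Here $|v|^2=|\Delta v|^2=22$, so $\alpha_0=1/2$. On $\mathcal V$ the three functionals are proportional to $(1,1,2)$, $(1,-1,-1)$ and $(0,-1,3)$. These vectors have determinant $-9$.

Let $f$ consist of the words $(v_c,0)$, $c\le T$, and $g$ of the words $(v+\varepsilon je,0)$, $j\le3N$. Put 100 zeros at the start of each sequence and after each word. For small $\varepsilon$, the norms of $f,f',g,g'$ all equal 4.

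At $\varepsilon=0$, the sequences $F=(f,f')$ and $G=(g,g')$ are those of Lemma 3.2, with

$$P=P^*=\big((1,1),(1,0),(2,1),(4,2),(0,-4)\big),\qquad s=44.$$

At $\varepsilon=0$ and $\alpha=1/2$, every nonstandard path thus costs at least $1/64$ more than a standard one. For small $\varepsilon$, all paths optimal at $\alpha=1/2+\varepsilon\tau$ are therefore standard. The cost of a standard path is the left side of (7), up to $O(\varepsilon^3)$.

By (5), $\Phi$ is smaller at $\tau=\xi_k$ than at $\tau=\xi_k\pm1/2$. It has a local minimum between these two points. The minimum is strict, since $\Phi$ is the minimum of finitely many strictly convex functions. Thus $\Lambda(f,g)\ge|\mathcal K|$.

Finally, $y_c$ and $h_c$ can be taken rational, with a bounded common denominator and size $2^{O(d^2)}$. Each path cost is a polynomial of bounded degree in $\varepsilon$, with coefficients of size $2^{O(d^2)}$. Hence $\varepsilon=2^{-C'd^2}$ is small enough for a large absolute integer $C'$. Clearing denominators leaves (2) unchanged and gives integers of $O(d^2)$ bits. □

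A.4. *Proof of Theorem* 4.2. Take $v(t)=(1-t^2)_+^5$ and $J=[1/2,3/4]$. Let $\mathcal V$ consist of the products of $\{(t-1/2)(3/4-t)\}_+^5$ with polynomials of degree at most 10. Put

$$A_*(y)=\int y^2\big/\|v\|^2,\qquad B_*(y)=\int y'^2\big/\|v'\|^2.$$

With $\alpha_0$ as in Lemma A.1, associate with a function $y$ the planar curve

$$\Gamma_y(t)=\big(\alpha_0y(t)/\|v\|,\ (1-\alpha_0)y'(t)/\|v'\|\big).$$

Since $v'\ne0$ on $J$, the curve $\Gamma_v$ has a smooth unit normal $\nu$ there. Define $Q(y)=\int_J(\nu\cdot\Gamma_y)^2$.

On $J$, the functions $v$ and $v''$ are independent polynomials of degree at most 10. After integration by parts, this shows that $A_*(v,\cdot)$ and $B_*(v,\cdot)$ are independent on $\mathcal V$. Choose $e\ne0$ in their common kernel in $\mathcal V$. If $Q(e)=0$, then $ev''=e'v'$ on $J$, so $e/v'$ is constant there. As $e(1/2)=0$, this would give $e=0$. Hence $Q(e)>0$, and Lemma A.1 applies.

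A common dilation of time only multiplies (1) by a constant. We may therefore work on $[0,(T+1)Z]$, where $Z=6+2\max(M,1/\delta)$. Set

$$f(t)=\sum_{c=1}^Tv_c(t-cZ),\qquad g(t)=\sum_{j=1}^{3N}(v+\varepsilon je)(t-jZ).$$

These are $C^4$ splines of degree at most 20, with four knots per peak. The maxima of $v$ and $|v'|$ occur only at $0$ and $\pm1/3$, respectively. These points lie outside $J$, so the norms do not change for small $\varepsilon$. At $\alpha=\alpha_0+\varepsilon\tau$, the data term of the integrand equals $(1+O(\varepsilon))|\Gamma_f(t)-\Gamma_g(u(t))|^2$.

We first bound the cost from below. If $u$ has finite cost, then $\delta\le u'\le M$. Call two peaks matched if $u$ maps some point in the support of the first into the support of the second. By the choice of $Z$, this is an order-preserving partial matching.

An unmatched peak $c$ of $f$ costs at least $\alpha^2A_*(v_c)+(1-\alpha)^2B_*(v_c)$. If more than $N$ peaks of $f$ are unmatched, the cost exceeds $C_\varepsilon$ by at least $S_0(v)-O(\varepsilon)$. Otherwise there is a skip vector $z$ with $N$ ones, and each matched peak $c$ has partner $j=j_c$.

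For $t\in J$ and $x\in\mathbf R$, the equation $\Gamma_v(x)=\Gamma_v(t)$ forces $x=t$. Together with $\Gamma_v'\ne0$ on $J$ and compactness, this gives

$$|\Gamma_v(x)-\Gamma_v(t)|\ge c_0\min(1,|x-t|)$$

for some $c_0>0$. Any point of the curve $\Gamma_{v+\varepsilon je}$ nearest to $\Gamma_{v_c}(t)$ therefore has parameter $x=t+O(\varepsilon)$. For such $x$, uniformly in $t\in J$,

$$
\Gamma_{v_c}(t)-\Gamma_{v+\varepsilon je}(x)=\varepsilon\Gamma_{y_c-je}(t)-(x-t)\Gamma_v'(t)+O(\varepsilon^2). \tag{8}
$$

Taking normal components shows that the matched peak costs at least $\varepsilon^2Q(y_c-je)-O(\varepsilon^3)$, whatever $u$ is. By (5) and (7),

$$
\Phi^{\rm c}\big(\alpha_0+\varepsilon(\xi_k\pm\tfrac12)\big)\ge C_\varepsilon+\kappa\varepsilon^2/4-O(\varepsilon^3). \tag{9}
$$

For an upper bound, use $z^k$. On a matched peak put $u(cZ+t)=jZ+t+\varepsilon\eta(t)$ for $|t|\le1$, where

$$\eta=\Gamma_{y_c-je}\cdot\Gamma_v'\,/\,|\Gamma_v'|^2\ \text{ on }J,\qquad \eta=0\ \text{ elsewhere}.$$

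This function is $C^1$ with slope $1+O(\varepsilon)$. By (8), its cost is $\varepsilon^2Q(y_c-je)+O(\varepsilon^3)$.

Between successive matched peaks, an interval of length $Z-2$ or $2Z-2$ must be mapped onto one of length $Z-2$. The mean slope lies in $[2/5,1]$, so the pieces can be joined in a $C^1$ manner with slopes in $[1/3,1]$. Continue with slope 1 at both ends. No penalty is incurred, and (7) gives

$$\Phi^{\rm c}(\alpha_0+\varepsilon\xi_k)\le C_\varepsilon+O(\varepsilon^3).$$

The profile is continuous, since the data term is Lipschitz in $\alpha$ uniformly in $u$. Comparison with (9) yields $|\mathcal K|$ local minima, separated as asserted. □

A.5. *Proof of Theorem* 4.3. The cost of a path is strictly convex in $\theta$. If the path is optimal at a global minimizer of $\Psi$, that point is the unique minimizer of its cost. This proves the last assertion. The bound on covers in A.3 then gives the upper bound.

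For the lower bound, take $F$ and $G$ as in Lemma 3.2, with

$$P=(1,2,-3),\qquad P^*=(1,1,2,-3),\qquad s=14,\qquad Z_0=500000N.$$

All short standard paths have the same number $L$ of cells, namely the length of $F$ plus $3N$. Obtain $g$ from $G$ by replacing word $j$ with $(1,1,2+\varepsilon j,-3)$. Obtain $f$ from $F$ by replacing word $c$ with $(s_c,t_c,u_c)$, defined by

$$
s_c=1-\varepsilon Lp_c,\qquad t_c=2-\varepsilon Lq_c/2,\qquad s_c^2-4s_c-4t_c+6u_c=-29-\varepsilon^2La_c.
$$

In particular $u_c=-3+O(\varepsilon)$. The entry $f(1)$ will also be adjusted.

On a short standard path, $s_c$ occurs twice if word $c$ is matched. Every other entry of $f$ occurs once, and so does every nonzero entry of $g$. Hence

$$
\sum_w(f-g)=\Big[\sum_if(i)-\sum_jg(j)+3N-\varepsilon L\sum_cp_c\Big]+\varepsilon LX(z).
$$

The bracket vanishes at $\varepsilon=0$. Choose $f(1)=O(\varepsilon)$ to make it vanish exactly. Next, with constants that do not depend on $z$,

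$$
\begin{aligned}
\sum_w(f-g)^2&=\text{const}+\sum_c(1-z_c)\big(s_c^2-4s_c-4t_c+6u_c-2\varepsilon t_cj_c\big)\\
&=C'_\varepsilon+\varepsilon^2LY(z),
\end{aligned}
$$

where $C'_\varepsilon=14N+O(\varepsilon)$. For every real $\theta$, the cost of the path is thus exactly

$$
C'_\varepsilon+\varepsilon^2L\,\Pi(\theta/\varepsilon,z). \tag{10}
$$

A standard path that is not short repeats some index $i$ with $F(i)=0$. This only adds terms $(f(i)-\theta)^2\ge0$.

It remains to exclude nonstandard paths. For $|\theta|\le1/180$, Lemma 3.2 bounds their cost below by

$$14N+E-90|\theta|E-O(\varepsilon)\ge14N+\tfrac12-O(\varepsilon).$$

For $|\theta|>1/180$, the first $Z_0$ cells of any path cost at least $Z_0(1/180-O(\varepsilon))^2\ge15N$. For small $\varepsilon$, it follows from (10) and Lemma 3.1 that the global minimizers are precisely the numbers $\varepsilon\xi_k$, $k\in\mathcal K$. □

A.6. *Proof of Theorem* 5.1. The upper bound follows the counting method of Balcan, DeBlasio, Dick, Kingsford, Sandholm and Vitercik (2021). After division by $\alpha^2+(1-\alpha)^2$, the path costs are linear in the increasing parameter $\alpha^2/\{\alpha^2+(1-\alpha)^2\}$. Their minimum has at most $K^+(n)$ pieces. The set of optimal paths is constant in the interior of each piece.

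Hence $D$ examples have at most $2D(K^+(n)+1)$ different loss vectors. If the examples are shattered, this forces $D\le\frac12\log^2n+O(\log n)$.

For a class of VC dimension $D$, the expected supremum of the difference between empirical and true risk is $O(\sqrt{D/m})$ [van der Vaart and Wellner (1996), Sections 2.6 and 2.14]. Empirical risk minimization therefore attains the stated rate.

For the lower bound, use the sequences of A.3. At $\alpha=1/2+\varepsilon\xi_k$, every optimal path has $\Pi(\xi_k,z)=0$, since all other values of $\Pi(\xi_k,\cdot)$ are at least 1. By Lemma 3.1(iii), such a path matches word $c_l$ of $f$ to word $b_l-k_l$ of $g$. Choosing $k_1,\dots,k_d$ successively, we can give each number $b_l-k_l$ any prescribed residue modulo $2^l$.

For $0\le h<l\le d$, form the following example. Its landmark is the entry 4 of word $c_l$. Its set $S$ consists of the positions of the entry 4 in those words of $g$ whose number has binary digit $h$ equal to 1. These $D=d(d+1)/2$ examples are shattered, which gives the VC dimension.

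The risk bound now follows by Assouad's argument [Tsybakov (2009), Section 2.7]. Put $\gamma=\frac14\min(1,\sqrt{D/m})$. For $\omega\in\{-1,1\}^D$, draw an index $b$ uniformly from the $D$ examples. Keep its set $S$ with probability $(1+\gamma\omega_b)/2$, and otherwise replace $S$ by its complement.

A weight $\alpha$ defines a sign for each original example, positive when $u_\alpha(i)\in S$. By shattering, its excess risk is $\gamma$ times the fraction of these signs that differ from $\omega$. Changing one coordinate of $\omega$ changes the law of the sample by a Kullback–Leibler divergence of at most $4m\gamma^2/D\le1/4$. The total variation distance is then below $1/2$. Under the uniform prior on $\omega$, any estimator gets each sign wrong with probability at least $1/4$. Its maximal expected excess risk is thus at least $\gamma/4$. □
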